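\documentclass[hidelinks]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cbar}{\overline{\C}}
\newcommand{\Cund}{\C_{\textup{und}}}
\newcommand{\est}{\widehat{\nabla \C}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Neshaei Moghaddam, Olshevsky, and Gharesifard that a policy gradient method with one cost evaluation per iteration solves the discounted LQR problem to accuracy $\eps$ in $\widetilde{\mathcal{O}}(1/\eps)$ iterations. Existing analyses must rule out long steps, because the cost is only locally smooth. We observe that the cost, once capped at a fixed level, obeys the usual descent inequality for steps of any length, with the same constant. The theorem then follows from two moments of the gradient estimate and one application of Markov's inequality. The argument also removes the logarithmic factor from the iteration count.
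\end{abstract}

\title[Sample complexity of the LQR: a short proof]{Sample Complexity of the Linear Quadratic Regulator: A Short Proof by Capping the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The Linear-Quadratic Regulator (LQR) is a standard test case for model-free reinforcement learning. Its cost is a non-convex function of the feedback gain, but Fazel, Ge, Kakade, and Mesbahi~\cite{FGKM} showed that it satisfies a Polyak--{\L}ojasiewicz (PL) inequality, and deduced that policy gradient methods converge globally. For the discounted problem, Malik et al.~\cite{Malik} proved that an $\eps$-optimal policy can be found with $\widetilde{\mathcal{O}}(1/\eps^2)$ cost evaluations. They improved this to $\widetilde{\mathcal{O}}(1/\eps)$ when two policies can be evaluated under the same randomness.

Neshaei Moghaddam, Olshevsky, and Gharesifard~\cite[Theorem~3.1]{NOG} attained $\widetilde{\mathcal{O}}(1/\eps)$ with one evaluation per iteration, using an unbiased estimate in the style of REINFORCE~\cite{Williams}. Most of their proof deals with one obstacle. The estimate is unbounded, while the descent inequality for the cost is available only within a small radius. They therefore prove a tail bound for the estimate, discard the event that it is large, and bound the resulting bias. They carry this bias through an induction for the expected error, and again through a supermartingale argument with two stopping times, before taking a union bound over the iterations.

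Two recent papers meet the same obstacle for more general gradient oracles. Li and Xie~\cite{LiXie} obtain a $1/t$ rate with polylogarithmic dependence on the confidence level. Their proof retains the tail bound, the bias, and the union bound, and adds Azuma's inequality. Song, Weissmann, Staudigl, and Iannelli~\cite{Song} need no tail bound and treat step-sizes of order $t^{-a}$ with $1/2<a<1$. They control long steps through the second moment, which brings the smoothness radius into both the step-size conditions and the recursion, and they prove confinement to a sublevel set separately from convergence.

In this paper we show that long steps need no treatment at all. If the optimality gap is capped at a level $b$, then the descent inequality holds for \emph{every} step (Lemma~\ref{lem:cap}). We apply it to the unmodified, unbiased estimate, and a single $[0,1]$-valued process then accounts for stability and convergence together. The proof uses no tail bound, bias estimate, smoothness radius, union bound, or maximal inequality. It gives the theorem of~\cite{NOG} for the same algorithm and parameters, with a slightly stronger conclusion.

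Several ingredients are due to others. The algorithm and the second-moment computation come from~\cite{NOG}, and Lemma~\ref{lem:stable} is a variant of a Lyapunov argument in their Appendix~B. Lemma~\ref{lem:regular} is known~\cite{FGKM,Malik,BR,Bu}. We prove all of these in full. Lemma~\ref{lem:cap} adapts, to arbitrary steps, the first-exit argument that keeps exact gradient descent in a sublevel set; see, e.g.,~\cite{Bu,WZ}. Bounding exit probabilities by a stopped Lyapunov function is classical~\cite{Kushner} and is used for the LQR in~\cite{Malik,NOG}. Quadratic weights are standard for step-sizes of order $1/t$, and they appear together with time-varying thresholds in~\cite{LiXie}. Our contribution is the capped inequality and the proof built on it.

\section{Problem statement}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\smin$ for the smallest singular value. Consider the system
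\[
x_{j+1}=Ax_j+Bu_j,\qquad x_j\in\R^n,\quad u_j\in\R^m,
\]
whose initial state $x_0\sim\D$ satisfies $\E[x_0x_0^\top]=I$ and $\|x_0\|^2\le C_m$ almost surely. A policy $K\in\R^{m\times n}$ applies $u_j=-Kx_j$. It is \emph{stable} if $A_K:=A-BK$ has spectral radius less than one. Given $Q,R\succ0$ and $\gamma\in(0,1)$, its cost is
\[
\C(K):=\E\sum_{j\ge0}\gamma^j\big(x_j^\top Qx_j+u_j^\top Ru_j\big)\in(0,\infty],
\]
and $\Cund(K)$ denotes the same sum with $\gamma=1$. As in~\cite{NOG}, we assume throughout that we are given a stable policy $K_0$ and that
\begin{equation}\label{eq:gamma}
1-\frac{\smin(Q)}{11\,\Cund(K_0)}<\gamma<1.
\end{equation}

The function $\C$ is a sum of nonnegative polynomials in $K$, hence lower semicontinuous, and $\C(K)\ge\smin(R)\|K\|_F^2$. Its sublevel sets are therefore compact, and it has a minimizer $K^*$. We set
\[
\Delta(K):=\C(K)-\C(K^*),\qquad b:=10\,\C(K_0),\qquad \G:=\{K \mid \Delta(K)\le b\},
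\]
and $\Cbar:=b+\C(K^*)$. The goal is to find a policy with $\Delta(K)\le\eps$ without knowing $A$ and $B$.

When $\C(K)<\infty$, the series
\[
P_K:=\sum_{j\ge0}\gamma^j(A_K^j)^\top(Q+K^\top RK)A_K^j,\qquad
\Sigma_K:=\sum_{j\ge0}\gamma^jA_K^j(A_K^j)^\top
\]
converge, $\C(K)=\tr P_K$, and
\begin{equation}\label{eq:lyap}
P_K=Q+K^\top RK+\gamma A_K^\top P_KA_K.
\end{equation}
The cost of applying $u$ at the state $x$ and following $K$ afterwards is
\begin{equation}\label{eq:Q}
Q^K(x,u):=x^\top Qx+u^\top Ru+\gamma(Ax+Bu)^\top P_K(Ax+Bu).
\end{equation}
Let $E_K:=RK-\gamma B^\top P_KA_K$ and $H_K:=R+\gamma B^\top P_KB$. Expanding~\eqref{eq:Q} and using~\eqref{eq:lyap} gives
\begin{equation}\label{eq:expand}
Q^K(x,-Kx+v)=x^\top P_Kx-2v^\top E_Kx+v^\top H_Kv.
\end{equation}

\subsection{Regularity properties}
The next two lemmas supply the constants in the main theorem.

\begin{lemma}[Stability on $\G$]\label{lem:stable}
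Every $K\in\G$ is stable, and there are constants $\kappa,M$ such that
\begin{equation}\label{eq:kM}
\|K\|\le\kappa\quad\text{and}\quad\|A_K^j\|\le M\qquad\text{for all }K\in\G,\ j\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The constant $\kappa$ exists because $\G$ is compact. For $K\in\G$ we have $Q\preceq P_K\preceq\Cbar I$. Since $\Cbar\le11\,\Cund(K_0)$, condition~\eqref{eq:gamma} gives $(1-\gamma)P_K\prec Q$, and so, by~\eqref{eq:lyap},
\[
\gamma A_K^\top P_KA_K\preceq P_K-Q\prec\gamma P_K.
\]
Thus $x^\top P_Kx$ is a strict Lyapunov function for $A_K$. Hence $K$ is stable and $\smin(Q)\|A_K^jx\|^2\le x^\top P_Kx\le\Cbar\|x\|^2$, so we may take $M^2=\Cbar/\smin(Q)$.
\end{proof}

\begin{lemma}[Smoothness and PL on $\G$]\label{lem:regular}
On the open set of stable policies, $\C$ is smooth and $\nabla\C(K)=2E_K\Sigma_K$. There are constants $\phi,\mu>0$ such that, for all $K\in\G$ and $D\in\R^{m\times n}$,
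\begin{equation}\label{eq:phimu}
\nabla^2\C(K)[D,D]\le\phi\|D\|_F^2\qquad\text{and}\qquad\|\nabla\C(K)\|_F^2\ge\mu\,\Delta(K).
\end{equation}
\end{lemma}

\begin{proof}
For stable $K$, the matrix $I-\gamma A_K\otimes A_K$ is invertible, so $P_K$ and $\Sigma_K$ are rational functions of $K$ with no poles on the stable set. In particular, $\C$ is smooth there, and its Hessian is bounded on the compact set $\G$.

Let $K$ and $K+D$ be stable, and let $(x_j,u_j)$ be the trajectory under $K+D$. Taking $v=-Dx_j$ in~\eqref{eq:expand} gives
\[
x_j^\top Qx_j+u_j^\top Ru_j+\gamma x_{j+1}^\top P_Kx_{j+1}-x_j^\top P_Kx_j
=x_j^\top\big(2D^\top E_K+D^\top H_KD\big)x_j.
\]
We multiply by $\gamma^j$, sum over $j$, and take expectations to get
\begin{equation}\label{eq:diff}
\C(K+D)-\C(K)=\tr\big((2D^\top E_K+D^\top H_KD)\,\Sigma_{K+D}\big).
\end{equation}
Letting $D\to0$ yields the gradient formula. Since $H_K\succeq\smin(R)I$, completing the square gives $2x^\top D^\top E_Kx+x^\top D^\top H_KDx\ge-\|E_Kx\|^2/\smin(R)$ for every $x$. So~\eqref{eq:diff} with $D=K^*-K$, followed by $\Sigma_K\succeq I$, gives
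\[
\Delta(K)\le\frac{\|\Sigma_{K^*}\|}{\smin(R)}\|E_K\|_F^2\le\frac{\|\Sigma_{K^*}\|}{4\smin(R)}\|\nabla\C(K)\|_F^2.\qedhere
\]
\end{proof}

From now on, $\kappa,M,\phi,\mu$ are \emph{any} positive constants satisfying~\eqref{eq:kM} and~\eqref{eq:phimu}. Remark~\ref{rem:recover} checks that those of~\cite{NOG} are among them. Before turning to the algorithm, we state the result informally.

\begin{theorem}[Informal statement]
With step-sizes $\alpha_t=\frac{2}{\mu(t+N)}$, where $N$ does not depend on $\eps$, Algorithm~\ref{alg:pg} visits only stable policies and returns an $\eps$-optimal one after $\mathcal{O}(1/\eps)$ cost evaluations, with probability greater than $4/5$.
\end{theorem}

The precise version is Theorem~\ref{thm:main}.

\section{Policy gradient}

Fix $\sigma>0$. Draw independently $x_0\sim\D$, $\eta\sim\mathcal{N}(0,I_m)$, and a time $\hat t$ with $\PP\{\hat t=j\}=(1-\gamma)\gamma^j$ for $j\ge0$. The gradient estimate of~\cite{NOG} is
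\begin{equation}\label{eq:est}
\est(K):=-\frac{1}{\sigma(1-\gamma)}\,Q^K(x,-Kx+\sigma\eta)\,\eta x^\top,\qquad x:=A_K^{\hat t}x_0.
\end{equation}
It requires one observed state and one cost evaluation. If an iterate of the algorithm below has infinite cost, the next estimate is undefined, and we count the run as a failure.

\begin{algorithm}
\caption{Policy gradient for the LQR~\cite{NOG}}\label{alg:pg}
\begin{algorithmic}[1]
\State Input: $K_0$, $\sigma$, $T$, and step-sizes $\alpha_0,\dots,\alpha_{T-1}$
\For{$t=0,\dots,T-1$}
\State Form $\est(K_t)$ by~\eqref{eq:est}, with a fresh sample $(x_0,\eta,\hat t)$
\State $K_{t+1}\gets K_t-\alpha_t\est(K_t)$
\EndFor
\State \Return $K_T$
\end{algorithmic}
\end{algorithm}

We need only two moments of the estimate. Keeping the numbering of~\cite{NOG}, define
\begin{align*}
\xi_1&:=\big(\|Q\|+2\|R\|\kappa^2+2\gamma\Cbar\big)M^3C_m^{3/2},\qquad
\xi_2:=\big(2\|R\|+2\gamma\|B\|^2\Cbar\big)MC_m^{1/2},\\
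\xi_4&:=\E\Big(\frac{\xi_1}{\sigma}\|\eta\|+\sigma\xi_2\|\eta\|^3\Big)^2
=\frac{\xi_1^2m}{\sigma^2}+2\xi_1\xi_2m(m+2)+\sigma^2\xi_2^2m(m+2)(m+4),
\end{align*}
and let $V:=\xi_4/(1-\gamma)^2$.

\begin{lemma}[Moments of the estimate]\label{lem:moments}
For $K\in\G$, we have $\E[\est(K)]=\nabla\C(K)$ and $\E\|\est(K)\|_F^2\le V$.
\end{lemma}

\begin{proof}
Odd moments of $\eta$ vanish, so~\eqref{eq:expand} gives $\E[Q^K(x,-Kx+\sigma\eta)\,\eta \mid x]=-2\sigma E_Kx$. Since $\E[xx^\top]=(1-\gamma)\Sigma_K$, the mean of~\eqref{eq:est} is $2E_K\Sigma_K=\nabla\C(K)$.

For the second claim, \eqref{eq:Q} and $\|P_K\|\le\Cbar$ give
\begin{align*}
0\le Q^K(x,-Kx+\sigma\eta)\le{}&\|Q\|\|x\|^2+2\|R\|\big(\kappa^2\|x\|^2+\sigma^2\|\eta\|^2\big)\\
&+2\gamma\Cbar\big(\|A_Kx\|^2+\sigma^2\|B\|^2\|\eta\|^2\big).
\end{align*}
By~\eqref{eq:kM}, both $\|x\|$ and $\|A_Kx\|$ are at most $MC_m^{1/2}$. It follows that $(1-\gamma)\|\est(K)\|_F\le\xi_1\|\eta\|/\sigma+\sigma\xi_2\|\eta\|^3$. Now square and take expectations.
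\end{proof}

The next lemma is the key step. It places no restriction on $D$, and $K+D$ may have infinite cost.

\begin{lemma}[Capped descent inequality]\label{lem:cap}
If $\Delta(K)<b$, then for every $D\in\R^{m\times n}$,
\[
\min\{\Delta(K+D),\,b\}\le\Delta(K)+\langle\nabla\C(K),D\rangle+\frac{\phi}{2}\|D\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $q(s):=\Delta(K)+s\langle\nabla\C(K),D\rangle+\frac{\phi}{2}s^2\|D\|_F^2$, so that the right-hand side is $q(1)$. Since $\G$ is closed, there is a largest $s\in[0,1]$ for which the segment from $K$ to $K+sD$ lies in $\G$. Taylor's theorem on this segment and~\eqref{eq:phimu} give $\Delta(K+sD)\le q(s)$. If $s=1$, we are done.

If $s<1$, then $\Delta(K+sD)=b$. Indeed, $\C$ is continuous near each point of $\G$, so a smaller value would let us extend the segment. Thus $q(0)<b\le q(s)$, and convexity of $q$ forces $q(1)\ge q(s)\ge b$.
\end{proof}

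We can now state the main result precisely.

\begin{theorem}\label{thm:main}
Suppose that $K_0$ is stable and~\eqref{eq:gamma} holds. Let $0<\eps\le20\,\C(K_0)$, and run Algorithm~\ref{alg:pg} with
\[
\alpha_t=\frac{2}{\mu(t+N)},\qquad
N\ge N_1:=\max\Big\{2,\ \frac{8\phi V}{\mu^2\,\C(K_0)}\Big\},\qquad
T\ge\frac{40N\,\C(K_0)}{\eps}.
\]
Then, with probability at least $133/160>4/5$, all of $K_0,\dots,K_T$ are stable and $\C(K_T)-\C(K^*)\le\eps$.
\end{theorem}

Before the proof, we verify that this contains the original statement.

\begin{remark}[The theorem of~\cite{NOG}]\label{rem:recover}
Under the same hypotheses on $K_0$, $\gamma$, and $\eps$, Theorem~3.1 of~\cite{NOG} uses the same formulas for $\alpha_t$ and $N_1$, and takes
\[
N=\max\Big\{N_1,\ \frac{2\xi_3(\log\frac1\delta)^{3/2}}{\mu_{\mathrm{lqr}}(1-\gamma)\,\omega_{\mathrm{lqr}}}\Big\},\qquad T=\frac{40N\,\C(K_0)}{\eps}.
\]
Here $\xi_3$ is a tail constant, $\omega_{\mathrm{lqr}}$ is a smoothness radius, and $\delta>0$ is sufficiently small. It asserts that $\Delta(K_T)\le\eps$ with probability at least $4/5-\delta T$. Its constants correspond to
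\[
\mu=\mu_{\mathrm{lqr}},\qquad\phi=\phi_{\mathrm{lqr}},\qquad\kappa=\widetilde{c_{K_1}},\qquad M=en\sup_{K\in\G}\K(A_K),
\]
where $\K(F):=\sup_{|z|>1}(|z|-1)\|(zI-F)^{-1}\|$.

The first three are introduced there as a PL constant for stable policies, a local Lipschitz constant of $\nabla\C$ at every point of $\G$, and a bound on $\|K\|$ over $\G$. A local Lipschitz constant of the gradient bounds the Hessian, so these three are admissible. The fourth is finite and admissible by Lemma~\ref{lem:stable} and the Kreiss matrix theorem~\cite{Spijker}, which states that $\K(F)\le\sup_{j\ge0}\|F^j\|\le en\,\K(F)$ for power-bounded $n\times n$ matrices $F$.

With these choices, our $\xi_4$ and $N_1$ are exactly those of~\cite{NOG}. Since their $N$ is at least $N_1$, Theorem~\ref{thm:main} gives their conclusion for every $\delta$, without the loss $\delta T$. Choosing $N=N_1$ instead gives $T=\mathcal{O}(1/\eps)$.
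\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta_t:=\Delta(K_t)$, and let $\F_t$ be generated by the samples of iterations $0,\dots,t-1$. Define the weights
\[
w_t:=\frac1b+\frac{(t+N-1)^2}{\eps T^2}.
\]
Then $w_t\ge1/b$ and $w_T\ge1/\eps$. Since $(1-\mu\alpha_t)(t+N)^2=(t+N-1)^2-1$, we also have
\begin{equation}\label{eq:weights}
(1-\mu\alpha_t)\,w_{t+1}\le w_t.
\end{equation}
Let $Y_t:=\min\{w_t\Delta_t,1\}$ until the first time this equals $1$, and let $Y_t:=1$ from then on. If $Y_T<1$, then $\Delta_t<1/w_t$ for all $t\le T$. In that case every iterate lies in $\G$ and is stable, and $\Delta_T<\eps$. It therefore suffices to show that $\PP\{Y_T=1\}\le27/160$.

On the event $\{Y_t<1\}$ we have $\Delta_t<b$, and
\begin{align*}
\E[Y_{t+1}\mid\F_t]
&\overset{\mathrm{(i)}}{\le}w_{t+1}\,\E\big[\min\{\Delta_{t+1},b\}\mid\F_t\big]\\
&\overset{\mathrm{(ii)}}{\le}w_{t+1}\Big(\Delta_t-\alpha_t\|\nabla\C(K_t)\|_F^2+\frac{\phi V}{2}\alpha_t^2\Big)\\
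&\overset{\mathrm{(iii)}}{\le}Y_t+\frac{N\C(K_0)}{4}\,\frac{w_{t+1}}{(t+N)^2},
\end{align*}
where (i) uses $w_{t+1}b\ge1$, (ii) uses Lemma~\ref{lem:cap} with $D=-\alpha_t\est(K_t)$ and then Lemma~\ref{lem:moments}, and (iii) uses the PL inequality in~\eqref{eq:phimu}, the bound~\eqref{eq:weights}, and $N\ge N_1$. The resulting inequality also holds on $\{Y_t=1\}$, where $Y_{t+1}=Y_t$.

We now take expectations and sum over $t<T$. Using Markov's inequality, $Y_0\le w_0\,\C(K_0)$, and $\sum_{t\ge0}(t+N)^{-2}\le1/(N-1)$, we obtain
\begin{align*}
\PP\{Y_T=1\}\le\E[Y_T]
&\le\C(K_0)\Big(\frac1b+\frac{N^2}{\eps T^2}\Big)+\frac{N\C(K_0)}{4}\Big(\frac{1}{b(N-1)}+\frac{1}{\eps T}\Big)\\
&\overset{\mathrm{(iv)}}{\le}\frac1{10}+\frac1{80}+\frac1{20}+\frac1{160}=\frac{27}{160},
\end{align*}
where (iv) uses $b=10\,\C(K_0)$, $N\ge2$, $N\C(K_0)/(\eps T)\le1/40$, and $N/T\le\eps/(40\,\C(K_0))\le1/2$.
\end{proof}

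\section{Summary and discussion}

We have proved the main theorem of~\cite{NOG} with its original parameters, and shown that $\mathcal{O}(1/\eps)$ cost evaluations suffice. The simplification comes from capping the cost in the analysis instead of truncating the gradient estimate. The proofs of Lemma~\ref{lem:cap} and Theorem~\ref{thm:main} use only~\eqref{eq:phimu} on a closed sublevel set and the two moments in Lemma~\ref{lem:moments}. They therefore apply to any unbiased estimate whose second moment is bounded on $\G$.

As in the original theorem, the success probability is a constant. We have not treated the mini-batch and noisy-dynamics extensions in the appendices of~\cite{NOG}, nor the high-confidence guarantees of~\cite{LiXie}. It would be interesting to know whether a capped potential also shortens the proofs of the latter.

\end{document}
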